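# Which optimization problems are extremely benevolent?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Woeginger proved that an optimization problem has a fully polynomial time approximation scheme (FPTAS) if it is *extremely benevolent*. Roughly speaking, this means that it has an unconstrained dynamic program of fixed dimension whose transitions do not amplify relative errors. We determine which problems have such a program, where the program must compute the optimal value and its input may be prepared in polynomial time. They are exactly the problems whose optimum can be tested to relative precision $\varepsilon$ by a nondeterministic machine that runs in time polynomial in the input length $N$ and in $\log(1/\varepsilon)$, stores $O(\log(N/\varepsilon))$ bits, and may consult a polynomial time predicate.

Without the predicate, these machines characterize the programs whose functions can be evaluated in logarithmic space. Every problem in this subclass has an exact program with quadratic transitions. Moreover, the scheduling problem $P2||\sum w_jC_j$ is complete for the subclass. Our reduction also shows that $P2||\sum w_jC_j$ is NL-complete under unary encoding. Assuming a conjecture of Pilipczuk and Wrochna, it has no FPTAS whose space is polynomial in $N$ and $\log(1/\varepsilon)$.

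**Keywords:** Approximation scheme; FPTAS; dynamic programming; complete problem; space complexity; scheduling theory.

## 1 Introduction

Suppose that we want an FPTAS for some $\mathcal{NP}$-hard optimization problem, that is, a $(1+\varepsilon)$-approximation in time polynomial in the input length and in $1/\varepsilon$. A standard route is to write down an exact dynamic program and to check the *benevolence* conditions of Woeginger [20]. If they hold, then trimming the state space yields the FPTAS. In their simplest form the conditions define the *extremely benevolent*, or *ex-benevolent*, problems. The states are integer vectors of fixed dimension, every transition is allowed, and states that are close in ratio remain close.

If the check fails, we have only learned something about one formulation. For instance, minimizing the completion time variance on one machine has an FPTAS, but its natural dynamic program violates the conditions [20, Section 9.2]. Could another program for the same problem satisfy them? More generally, which *problems* are ex-benevolent, and is there a hardest one?

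Later work has supplied further sufficient conditions for an FPTAS (cf. Halman, Klabjan, Li, Orlin & Simchi-Levi [7] and Mittal & Schulz [11]). There are also abstract characterizations of all problems with an FPTAS (Paz & Moran [14]), but they do not involve dynamic programs.

The work closest to ours comes from space complexity. Monien [12] described a class of pseudo-polynomial problems by automata with simultaneous time and space bounds, and he studied reductions within it. Monien & Sudborough [13], Allender et al. [1], Pilipczuk & Wrochna [15], and Bodlaender et al. [2] tied such machines to problems of small bandwidth or pathwidth. Jenner [9] gave NL-complete variants of unary knapsack, and Tantau [18] studied logspace approximation classes. Włodarczyk [19] reduced conjunctions of independent small formulas to $1||\sum w_jU_j$, and pathwidth-bounded coloring to subset sum in permutation groups. For the total weighted completion time on a fixed number of machines, recent work [3, 4] concerns the running time. We know of no earlier converse to Woeginger's theorem, and of no earlier space lower bound for this scheduling problem.

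In this paper we characterize the ex-benevolent problems. As in [20], a formulation has to produce the optimal *value*. We allow its input vectors to be computed from the instance in polynomial time. Our main result concerns formulations whose functions can be evaluated in logarithmic space, as is the case in all five ex-benevolent examples of [20]. Having such a formulation turns out to be equivalent to each of the following properties.

- The optimum can be tested approximately by a nondeterministic machine with little time and memory.
- The problem has an exact formulation of one fixed quadratic shape.
- For each $\varepsilon$, the problem reduces to $P2||\sum w_jC_j$ with numbers polynomial in the input length and in $1/\varepsilon$. The reduction takes time polynomial in the input length and in $\log(1/\varepsilon)$.

Thus a problem for which Sahni [16] gave one of the first FPTASs is as hard as the whole class. A second theorem characterizes ex-benevolence without the restriction to logarithmic space. We do not treat the wider classes of [20] that allow feasibility constraints.

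There are two difficulties. First, an approximation scheme may behave differently for every $\varepsilon$, whereas a benevolent program is exact and must serve all $\varepsilon$ at once. We let the program determine the optimum digit by digit, and we protect each digit by a penalty proportional to its place value. Second, the only memory in a two-machine schedule is the difference of the loads, and the objective charges for its square. Storing information therefore has a cost that depends on the information. We refund this cost, and we compute the refund by the Chinese remainder theorem.

**Organization of the paper.** Section 2 recalls ex-benevolence, and Section 3 states the main results. Section 4 translates dynamic programs into machines, and machines into a normal form. Section 5 constructs the exact quadratic formulation. Section 6 proves the completeness of $P2||\sum w_jC_j$. Section 7 draws consequences for two scheduling problems. Section 8 discusses the limits of the results, and Section 9 concludes. Two technical lemmas are proved in Appendix A.

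## 2 Notations and elementary definitions

The set $\mathbb N$ contains $0$, and logarithms have base two. We consider an optimization problem GENE with instances $I$ of length $|I|\ge2$. The optimal value $\mathrm{Opt}(I)$ is a positive integer whose length is polynomial in $|I|$. In the symbol $\pm$, the upper sign refers to minimization and the lower sign to maximization.

Binary integers can be added, subtracted, multiplied, and compared in logarithmic space. A space-bounded machine can run a subroutine on a long intermediate string by recomputing its bits on demand. We use both facts without further mention.

Let $D=[d_1,\dots,d_\beta]\in\mathbb N^\beta$ and $\Delta>1$. Two vectors $S,S'\in\mathbb N^\beta$ are *$[D,\Delta]$-close* if $\Delta^{-d_\ell}s_\ell\le s'_\ell\le\Delta^{d_\ell}s_\ell$ for all $\ell$.

A *formulation* of GENE converts $I$ in polynomial time into vectors $X_1,\dots,X_n$ of non-negative integers and a set $\mathcal S_0\subseteq\mathbb N^\beta$, where $\beta$ is a constant. It has a set $\mathcal F$ of transition functions, which define the state spaces
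$$\mathcal S_i=\{F(X_i,S):F\in\mathcal F,\ S\in\mathcal S_{i-1}\}.$$
It also has a function $G:\mathbb N^\beta\to\mathbb N$ whose minimum (respectively, maximum) over $\mathcal S_n$ equals $\mathrm{Opt}(I)$. In the examples of [20], the conversion only sorts the jobs and occasionally appends a dummy vector.

**Definition 2.1** *(Ex-benevolence [20, Section 5])*
GENE is *ex-benevolent* if it has a formulation that satisfies the following conditions for some fixed degree-vector $D$ and some constant $g\ge1$.

- **E.1** If $S$ and $S'$ are $[D,\Delta]$-close, then so are $F(X,S)$ and $F(X,S')$, for all $F$ and $X$.
- **E.2** If $S$ and $S'$ are $[D,\Delta]$-close, then $G(S')\le\Delta^gG(S)$.
- **E.3** The set $\mathcal F$ has polynomial size. Its members and $G$ can be evaluated in polynomial time. All states in the sets $\mathcal S_i$ have polynomial length, and each coordinate with $d_\ell=0$ takes only polynomially many values there.

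GENE is *logspace ex-benevolent* if, in addition, $G$ and the members of $\mathcal F$ can be evaluated in logarithmic space.

**Proposition 2.2** (Woeginger [20, Lemmas 5.1, 4.6, and 4.8])

*(i) Let $G$ and all coordinates of all $F\in\mathcal F$ be polynomials with non-negative coefficients. Give $s_\ell$ degree $d_\ell$ and the entries of $X$ degree $0$. If the $\ell$-th coordinate of every $F$ has degree at most $d_\ell$, then E.1 and E.2 hold.*

*(ii) Under E.1–E.3, one can compute in polynomial time subsets $\mathcal T_i\subseteq\mathcal S_i$ such that every state in $\mathcal S_i$ is $[D,\Delta]$-close to a state in $\mathcal T_i$, for some $\Delta$.* ∎

## 3 Formulation of the main results

We write the precision as $\varepsilon=2^{-k}$ with an integer $k\ge1$. Our first definition is a nondeterministic version of the relaxed decision procedures of Hochbaum & Shmoys [8].

**Definition 3.1** *(Narrow schemes)*
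A *narrow scheme* for GENE consists of a preprocessing algorithm and a nondeterministic Turing machine $M$. The preprocessing maps $(I,k)$ to a string $\hat I$ in time polynomial in $|I|+k$. The machine receives $\hat I$ and a binary number $V\in\mathbb N$ as read-only input. With $N=|I|+k+\log(V+1)$, it uses time polynomial in $N$ and work space $O(k+\log N)$.

- For minimization, $M$ accepts if $\mathrm{Opt}(I)\le V$ and rejects if $\mathrm{Opt}(I)>(1+2^{-k})V$.
- For maximization, $M$ accepts if $\mathrm{Opt}(I)\ge V$ and rejects if $\mathrm{Opt}(I)<(1-2^{-k})V$.

In a narrow scheme *with tests*, $M$ may also evaluate a fixed polynomial time predicate of its input and its current configuration. The computation path rejects if the predicate is false. The space used by the predicate is not counted.

**Definition 3.2** *(The quadratic program $\mathrm{QP}_r$)*
The states are $[s_1,\dots,s_r,\bar s_1,\dots,\bar s_r,z]$. The initial state is the zero vector, and $G$ returns $z$. An input vector lists weights $\omega_1,\dots,\omega_r$ and, for $b\in\{0,1\}$, increments $a^b_0$, $a^b_\ell$, $\bar a^b_\ell$. The two transitions $F_0,F_1$ are
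$$s'_\ell=s_\ell+a^b_\ell,\qquad \bar s'_\ell=\bar s_\ell+\bar a^b_\ell,\qquad z'=z+a^b_0+\sum_{\ell=1}^r\omega_\ell\,\psi(s'_\ell,\bar s'_\ell).$$
Here $\psi(s,\bar s)=s^2+\bar s^2$ for minimization, and $\psi(s,\bar s)=2s\bar s$ for maximization.

In $P2||\sum w_jC_j$, jobs with positive integer processing times $p_j$ and weights $w_j$ are scheduled on two identical machines. The weighted sum of the completion times is to be minimized.

**Definition 3.3** *(Rounding reductions)*
A *rounding reduction* from GENE to $P2||\sum w_jC_j$ maps $(I,k)$, in time polynomial in $|I|+k$, to a scheduling instance $I'$ and two rationals $a,b$. All numbers in $I'$ are at most $(2^k|I|)^{O(1)}$, and
$$|a\cdot\mathrm{Opt}(I')+b-\mathrm{Opt}(I)|\le2^{-k}\,\mathrm{Opt}(I).$$
We require $a>0$ for minimization and $a<0$ for maximization.

The time bound matters here. Since the reduction is polynomial in $\log(1/\varepsilon)$, it cannot simply run an FPTAS with precision $\varepsilon$.

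**Theorem 3.4** *(Main result)*
*The following statements are equivalent.*

*(i) GENE is logspace ex-benevolent.*

*(ii) GENE has a narrow scheme.*

*(iii) GENE has a formulation by $\mathrm{QP}_r$, for some constant $r$.*

*(iv) GENE has a rounding reduction to $P2||\sum w_jC_j$.*

**Theorem 3.5** *(General ex-benevolence)*
*GENE is ex-benevolent if and only if it has a narrow scheme with tests.*

Statement (iii) is exact: the program outputs $\mathrm{Opt}(I)$ itself, without scaling or shifting. It implies (i), by Proposition 2.2(i) with $D=[1,\dots,1,2]$. Indeed, the states of $\mathrm{QP}_r$ have polynomial length, and fixed polynomials can be evaluated in logarithmic space. Section 4 shows that each of (i) and (iv) implies (ii). Sections 5 and 6 derive (iii) and (iv) from (ii).

## 4 Narrow schemes and their normal form

**Lemma 4.1** *Every ex-benevolent problem has a narrow scheme with tests. For a logspace ex-benevolent problem, no tests are needed.*

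**Proof.** Put $\eta=2^{-k-2}$, $k'=k+3+\lceil\log(g(n+1))\rceil$, and $\Delta=1+2^{-k'}$. Then $\Delta^{g(n+1)}\le1+\eta$. To *truncate* a state, keep the leading $k'+1$ binary digits of every coordinate with $d_\ell\ge1$, and replace its other digits by zeros. Every state is $[D,\Delta]$-close to its truncation.

The machine guesses $S_0\in\mathcal S_0$ and then transitions $F_1,\dots,F_n$, one at a time. These define a path $S_i=F_i(X_i,S_{i-1})$. In place of $S_i$ the machine maintains $\tilde S_i$, where $\tilde S_0$ is the truncation of $S_0$, and $\tilde S_i$ is the truncation of $F_i(X_i,\tilde S_{i-1})$. By E.1 and induction, $\tilde S_i$ is $[D,\Delta^{i+1}]$-close to $S_i$. By E.2, the values $G(\tilde S_n)$ and $G(S_n)$ are within a factor $1+\eta$ of each other.

For minimization the machine accepts if $G(\tilde S_n)\le(1+\eta)V$. For maximization it accepts if $(1+\eta)G(\tilde S_n)\ge V$. This is correct because $(1+\eta)^2\le1+2^{-k}$.

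It remains to bound the space. A truncated coordinate is stored as $k'+1$ digits and an exponent of $O(\log|I|)$ bits. A coordinate with $d_\ell=0$ has the same value in $\tilde S_i$ as in $S_i$. By Proposition 2.2(ii), the preprocessing can list all these values, and the machine stores a pointer into the list. In the logspace case, the machine computes $\tilde S_i$ and the final comparison itself. In the general case, it guesses $\tilde S_i$, and it uses tests to confirm the guesses and to make the final comparison. ∎

**Lemma 4.2** *A rounding reduction to $P2||\sum w_jC_j$ yields a narrow scheme.*

**Proof.** Put $\eta=2^{-k-2}$. The preprocessing applies the reduction with $k+2$ in place of $k$, and it sorts the jobs by non-increasing $w_j/p_j$. By Smith's rule [17], this order is optimal on each machine. The machine $M$ guesses an assignment job by job, keeping the two loads and the cost $v$. These numbers have $O(k+\log|I|)$ bits.

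For minimization, $M$ accepts if $av+b\le(1+\eta)V$. An optimal schedule passes when $\mathrm{Opt}(I)\le V$. Since $a>0$, acceptance implies $(1-\eta)\mathrm{Opt}(I)\le(1+\eta)V$. For maximization, $M$ accepts if $av+b\ge(1-\eta)V$, and the argument is symmetric. Finally, $(1+\eta)/(1-\eta)\le1+2^{-k}$. ∎

Both of our constructions start from the following combinatorial description of a computation.

**Definition 4.3** *(Chains)*
A *chain* of width $K$ and length $T$ is a sequence of steps $(i_t,\Gamma_t,c_t)$, $t=1,\dots,T$. Here $i_t\in\{0,\dots,K-1\}$ is a position, $\Gamma_t$ is a clause in the Boolean variables $y_0,\dots,y_{K-1}$, and $c_t\in\mathbb N$.

A *run* is a sequence $y^0=0,y^1,\dots,y^T$ in $\{0,1\}^K$ such that $y^t$ satisfies $\Gamma_t$ and agrees with $y^{t-1}$ outside position $i_t$. Its cost is $\sum_tc_t\,y^t_{i_t}$.

A step with a tautological clause simply guesses a bit. For schemes with tests, we also allow steps in which the clause is replaced by a polynomial time predicate of $y^t$.

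The next lemma is Cook's theorem for bounded space. It goes back to Monien & Sudborough [13]; see also [15, Lemma 14]. Appendix A proves it in the form that we need.

**Lemma 4.4** *Fix a nondeterministic machine. Suppose that we are given an input string, a time bound $N$ not smaller than its length, a space bound $s\ge\log N$, and $j\le s$. In polynomial time and in space $O(\log(N+s))$ one can construct a sequence of steps of cost zero, on $O(s)$ positions, with the following property.*

*Started from $(u,0,\dots,0)$ with $u\in\{0,1\}^j$, the steps can be completed if and only if the machine accepts within the given bounds when its work tape initially holds $u$. Every completion ends in $(u,0,\dots,0)$.*

We now combine all precisions into a single chain. Its width grows only as fast as the precision does.

**Lemma 4.5** *Let GENE have a narrow scheme, with or without tests. There is an integer constant $c$ with the following property. Given $I$ and an integer $k_0\ge2+\log|I|$, one can compute in time $2^{O(k_0)}$ integers $V_0,J\ge0$ and a chain that consists of consecutive levels $1,\dots,J$. With $\delta_j=2^{J-j}$, these satisfy:*

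*(i) $\mathrm{Opt}(I)=V_0\pm\theta$ for an integer $0\le\theta<2^J$, and $V_0\le2\,\mathrm{Opt}(I)$. If $J\ge1$, then $2^J\le2^{1-k_0}V_0$.*

*(ii) The chain has length at most $(|I|+k_0)^c$, and its first $j$ levels have width at most $K_j=c(k_0+j)$. One step of level $j$ has cost $\delta_j$, and its other steps have cost zero.*

*(iii) For $0\le j\le J$, the first $j$ levels have a run. The minimum cost $m_j$ of such a run satisfies*
$$\theta-2\delta_j+2\ \le\ m_j\ \le\ \theta. \tag{1}$$
*In particular, $m_J=\theta$.*

**Proof.** For $k=k_0$ the machine $M$ has $2^{O(k_0)}$ configurations, so acceptance can be decided by a graph search. By binary search we find an accepted value $V_0$ such that $V_0-1$ is rejected (for minimization) or $V_0+1$ is rejected (for maximization). Then $\mathrm{Opt}(I)=V_0\pm\theta$ with $0\le\theta\le2^{-k_0}V_0$. Let $J\ge0$ be the least integer with $2^J>2^{-k_0}V_0$. This gives (i).

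Level $j$ starts with a step of cost $\delta_j$ that guesses a bit $u_j$ in position $j-1$. Put
$$v=\sum_{i\le j}u_i\delta_i+\delta_j-1.$$
The $J$ binary digits of $v$ are $u_1,\dots,u_j$, followed by ones. The rest of the level checks that $M$ accepts $V=V_0\pm v$ at precision $k=k_0+j+1$. A machine with $u_1,\dots,u_j$ on its work tape can do this in space $O(k_0+j)$, since it can recompute the bits of $V$ on demand. Lemma 4.4 turns this machine into steps. As $J$ is polynomial in $|I|$, we obtain (ii).

We have $0\le V\le2V_0$, and hence $2^{-k}V\le2^{-k_0-j}V_0<\delta_j$. So the check succeeds if $\theta\le v$, and it succeeds only if $\theta<v+\delta_j$.

If the bits $u_i$ are the leading digits of the $J$-digit expansion of $\theta$, then all checks succeed and the cost is at most $\theta$. Conversely, a run through $j\ge1$ levels with cost $m$ has $v=m+\delta_j-1$ in its last level. Hence $\theta\le m+2\delta_j-2$. For $j=0$, inequality (1) follows from $\theta<2^J$. ∎

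## 5 Construction of an exact benevolent program

This section proves that (ii) implies (iii) in Theorem 3.4, and it completes the proof of Theorem 3.5. We simulate the chain of Lemma 4.5, for a value of $k_0$ that is fixed at the end.

**Counters.** Each pair $(s_\ell,\bar s_\ell)$ represents an integer counter $\xi_\ell$. Put $R_j=2^{\lceil(k_0+j)/4\rceil}$. In a phase that belongs to level $j$, every counter changes by some $\alpha$ with $|\alpha|\le R_j$. We realize this change by the non-negative increments $R_j+\alpha$ and $R_j-\alpha$.

Let $\Sigma$ be the sum of the values $R_j$ over all phases so far. It does not depend on the choices made, and we have
$$s_\ell=\Sigma+\xi_\ell,\qquad\bar s_\ell=\Sigma-\xi_\ell,\qquad\psi(s_\ell,\bar s_\ell)=2\Sigma^2\pm2\xi_\ell^2. \tag{2}$$
To *check* a counter in level $j$, we give it the weight $\omega_\ell=2\delta_j$ for one phase. All other weights are zero. By (2), a check contributes an *offset* $4\delta_j\Sigma^2$, and it worsens the objective by a *penalty* $4\delta_j\xi_\ell^2$.

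We use $r=8c+1$ counters: two banks of $4c$ counters each, and one clause counter. A bank stores a vector $y$ in binary. Position $i$ belongs to counter $i\bmod4c$, where it has the place value $2^{\lfloor i/4c\rfloor}$. For $i<K_j$, this place value is at most $R_j$.

**Simulating a step.** Step $t$ of level $j$ moves the current vector from a source bank to a target bank. The banks exchange their roles after each step. The step consists of the following phases, where $b$ denotes the choice between $F_0$ and $F_1$.

1. There is one phase for each $i<K_j$, in which $b$ is a guess for $y^{t-1}_i$. It subtracts $b$ times the place value of $i$ from the source bank. If $i\ne i_t$, it adds the same amount to the target bank. In that case it also adds $1$ to the clause counter if $y_i=b$ makes a literal of $\Gamma_t$ true.
2. In the next phase, $b$ is the new bit $y^t_{i_t}$. It is added to the target bank and to the clause counter in the same way. This phase *pays* $c_tb$: we set $a_0^b=c_tb$ for minimization and $a_0^b=c_t-c_tb$ for maximization. In the other phases, $a_0^b=0$.
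3. Finally, $K_j$ phases decrease the clause counter. The first subtracts $1$, and each of the others subtracts $b$. The last of them checks the clause counter and all counters of the source bank.

After all levels, the last coordinate of the state is
$$z=\Omega\pm(\text{payments}+\text{penalties}). \tag{3}$$
Here $\Omega$ is the sum of the offsets, plus $\sum_tc_t$ in the case of maximization. It does not depend on the choices.

**Lemma 5.1** *The minimum of payments plus penalties equals $\theta$.*

**Proof.** Every run can be followed without any penalty. So the minimum is at most $m_J=\theta$.

Conversely, suppose that before step $t$ the source bank stores $y^{t-1}$ and all other counters are zero. Suppose also that the step incurs no penalty. Since binary representations are unique, the guesses in item 1 are correct. Since the clause counter returns to zero, at least one literal is true. So the target bank stores a legal successor $y^t$, and all other counters are zero again. By induction, the choices describe a run until the first penalty occurs.

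If there is no penalty, the payments are at least $m_J=\theta$. Otherwise, let the first penalty occur in level $j$. By (1), the payments in the earlier levels are at least $m_{j-1}>\theta-4\delta_j$. The penalty is at least $4\delta_j$, and all further payments and penalties are non-negative. ∎

**Bounding the offset.** We claim that $\Omega\le V_0$ for a suitable $k_0$. This is trivial if $J=0$, so let $J\ge1$. The number $n$ of phases is at most $(|I|+k_0)^{c'}$ for a constant $c'$. In level $j$ we have $\Sigma\le nR_j\le2n\cdot2^{(k_0+j)/4}$. Each offset therefore satisfies
$$4\delta_j\Sigma^2\ \le\ 16n^2\,2^{J-j+(k_0+j)/2}\ \le\ 32n^2\,2^{-k_0/2}\,V_0.$$
There are at most $rn$ offsets, and $\sum_tc_t<2^J\le V_0/2$. Hence $\Omega\le V_0$ whenever
$$2^{k_0/2}\ge64r\,(|I|+k_0)^{3c'}.$$
We take the least $k_0\ge2+\log|I|$ with this property. Then $k_0=O(\log|I|)$, so the whole construction takes polynomial time.

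We append one last phase, in which both transitions add $V_0-\Omega\ge0$ to $z$. By (3) and Lemma 5.1, the optimal value of the program is $V_0\pm\theta=\mathrm{Opt}(I)$. This proves that (ii) implies (iii).

**Proof of Theorem 3.5.** Lemma 4.1 gives one direction. For the other direction, we must also simulate the steps that carry a predicate. We first simulate such a step as if its clause were a tautology. We then insert a phase that leaves the counters unchanged and adds
$$\tau(S)=4\delta_j\,\bigl(2\Sigma\pm\chi(S)\bigr)$$
to $z$. The value $\chi(S)\in\{0,1\}$ is computed from the numbers $\min\{s_\ell,2\Sigma\}-\Sigma$ of the target bank. It is $0$ exactly if they encode a vector that satisfies the predicate. The input vector of the phase supplies $\delta_j$, $\Sigma$, and the data of the predicate. An input vector with $\Sigma=0$ switches the term off.

Reachable states have $s_\ell\le2\Sigma$, so on them $\chi$ sees the true counters. A violated predicate thus incurs the penalty $4\delta_j$. The new offset $8\delta_j\Sigma$ is at most $4\delta_j\Sigma^2$. Hence Lemma 5.1 and the bound on $\Omega$ remain valid.

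Conditions E.2 and E.3 are clear. For E.1, let $S$ and $S'$ be $[D,\Delta]$-close, with $D=[1,\dots,1,2]$. If $\chi(S)\ne\chi(S')$, then some coordinate has two different positive values in $S$ and $S'$, the smaller of which is below $2\Sigma$. This forces $\Delta\ge2\Sigma/(2\Sigma-1)$. So in every case $\tau(S)$ and $\tau(S')$ are within a factor $\Delta$ of each other. Adding them to the last coordinate preserves closeness. ∎

## 6 Completeness of two-machine scheduling

This section proves that (ii) implies (iv). The main step is the following simulation. Its essential feature is that the length of the numbers grows only linearly with the width of the chain, and only logarithmically with its length.

**Theorem 6.1** *Consider a chain of width $K$ and length $T$, without predicates, and put $A=1+\sum_tc_t$. One can compute in polynomial time an instance $I'$ of $P2||\sum w_jC_j$ and rationals $a>0$ and $b$ such that:*

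*(i) If the chain has a run, then $a\cdot\mathrm{Opt}(I')+b$ is within $1/4$ of the minimum cost of a run.*

*(ii) If the chain has no run, then $a\cdot\mathrm{Opt}(I')+b\ge A-1/4$.*

*All numbers have $O(K+\log(T+1)+\log A)$ bits. The same bound holds for the work space of the computation.*

### 6.1 Schedules and walks

A *walk problem* has blocks $s=1,\dots,m$. Block $s$ has a positive integer weight $\lambda_s$ and an affine function $f_s=a_{s,0}+\sum_ja_{s,j}b_{s,j}$ with integer coefficients in its own $0/1$ variables. The goal is to minimize
$$\sum_{s=1}^m\lambda_sx_s^2,\qquad\text{where } x_s=f_1+\dots+f_s.$$
We omit variables with coefficient zero. The identity (4) below is classical; cf. Eastman, Even & Isaacs [5].

**Lemma 6.2** *A walk problem with optimal value $W$ can be transformed into an instance $I'$ of $P2||\sum w_jC_j$ such that $\mathrm{Opt}(I')-2W$ is an explicitly known number. The instance has one job per variable and two further jobs per block. Its numbers are polynomially bounded in the sum of the weights $\lambda_s$ and the absolute values of the coefficients.*

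**Proof.** Define
$$d_s=2a_{s,0}+\sum_{j\ge1}a_{s,j},\qquad R=1+\sum_s\Bigl(|d_s|+\sum_{j\ge1}|a_{s,j}|\Bigr),\qquad L=2\sum_s\lambda_s,\qquad Q=LR.$$
The jobs form $2m$ groups. Group $2s-1$ has a short job of length $|a_{s,j}|$ for each variable of block $s$. It also has one long job, whose length is $Q+d_1$ if $s=1$ and $2Q+d_s$ otherwise. Group $2s$ consists of one long job of length $2Q$. The jobs in group $\nu$ have weights $w_j=\rho_\nu p_j$, where $\rho_{2m+1}=0$ and $\rho_\nu-\rho_{\nu+1}=\lambda_{\lceil\nu/2\rceil}$.

By Smith's rule, each machine processes its jobs group by group and without idle time. We have $2p_jC_j=p_j^2+C_j^2-(C_j-p_j)^2$. Summation by parts shows that the cost of one machine is
$$\tfrac12\sum_jw_jp_j+\tfrac12\sum_\nu(\rho_\nu-\rho_{\nu+1})P_\nu^2, \tag{4}$$
where $j$ ranges over its jobs and $P_\nu$ is its load from groups $1,\dots,\nu$. The sum of the two loads does not depend on the schedule. Let $D_\nu$ be their difference. Then the total cost is a known constant plus $\frac14\sum_\nu\lambda_{\lceil\nu/2\rceil}D_\nu^2$.

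Every $D_\nu$ is within $R$ of an odd multiple of $Q$. If the long jobs alternate between the machines, these multiples are all $Q$ or $-Q$. Then $\sum_\nu\lambda_{\lceil\nu/2\rceil}D_\nu^2\le L(Q+R)^2$. If they do not alternate, one of the multiples has absolute value $3Q$, and the sum is at least
$$L(Q-R)^2+(3Q-R)^2-(Q-R)^2=L(Q+R)^2+4Q(Q-R).$$
Since $Q>R$, the long jobs alternate in every optimal schedule.

By symmetry, let the first long job be on the first machine. The short job for $b_{s,j}$ contributes $(2b_{s,j}-1)a_{s,j}$ to the load difference, where the two values of $b_{s,j}$ correspond to the two machines. Hence
$$D_{2s-1}=Q+2x_s,\qquad D_{2s}=-Q+2x_s.$$
The squares of these numbers add up to $2Q^2+8x_s^2$, which proves the lemma. ∎

### 6.2 Reading a number without losing it

The walk will store a vector $y\in\{0,1\}^K$ as the number $Y=\sum_iy_i3^i$. Suppose that the walk is at the point $h$. Let the next block guess a value $Y$ and move by $-2Y$. The squares of the two points satisfy
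$$h^2+(h-2Y)^2=2Y^2+2(h-Y)^2. \tag{5}$$
If we can refund $2Y^2$, what remains is a penalty for a wrong guess. After a correct guess the walk is at $-h$, so the stored information survives.

To compute the refund, the block has to express $Y^2$ as an affine function of its variables. Introducing all the products $y_iy_{i'}$ would lead to numbers with about $K^2$ bits, which is too many. The following lemma needs only $O(K)$ bits. It is proved in Appendix A.

**Lemma 6.3** *Let $K\ge2$, and let $\Gamma$ be a clause in $y_0,\dots,y_{K-1}$. In time polynomial in $K$ and in space $O(K)$ one can construct an affine function $E(y,z,u)$ in $0/1$ variables, with integer coefficients of absolute value $2^{O(K)}$, that has the following property.*

*Let $y\in\{0,1\}^K$ and $z\in\{0,1\}^{4K}$, and put $Y=\sum_iy_i3^i$ and $Z=\sum_iz_i2^i$. Then $E(y,z,u)=0$ has a solution $u$ if and only if $y$ satisfies $\Gamma$ and $Z=Y^2$.*

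A walk problem has no negative costs. We therefore deposit the refunds in the low-order digits of the walk, and we pay them out in the last block.

### 6.3 Proof of Theorem 6.1

We may assume that $K\ge2$. By appending $K$ steps of cost zero, we may also assume that every run ends in $y^T=0$. Define
$$B=4TA\cdot16^K,\qquad U=B^5,\qquad\Lambda=B^7/A,\qquad\kappa=2\Lambda B^3=2U^2/A.$$
Note that $\Lambda$ is an integer with $B^6\le\Lambda\le B^7$.

Let $\sigma_t=(-1)^{t-1}$. Step $t$ of the chain is represented by a writing block and a reading block, both of weight $1$:
$$f_{2t-1}=U\cdot3^{i_t}(b_t-b'_t),$$
$$f_{2t}=-2\sigma_tU\,Y_t+\bigl(AZ_t-c_t\,y^t_{i_t}\bigr)+B^8E_t(y^t,z^t,u^t).$$
Here $E_t$ is the function of Lemma 6.3 for the clause $\Gamma_t$, and $Y_t,Z_t$ are the numbers encoded by $y^t,z^t$. We call $AZ_t-c_ty^t_{i_t}$ the *deposit* of step $t$. The last block is the constant $f_{2T+1}=-B^3$, and it has weight $\Lambda$.

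For an assignment of the variables, put
$$\Phi=\frac1\kappa\Bigl(\sum_s\lambda_sx_s^2-\Lambda B^6\Bigr).$$
Since $\kappa A=2B^{10}\le\Lambda B^6$, every assignment with $\sum_s\lambda_sx_s^2\ge2\Lambda B^6$ has $\Phi\ge A$. We distinguish three cases.

**Case 1: Some $E_t$ is non-zero.** Then $|f_{2t}|\ge B^8-2UB-B\ge B^8/2$. Hence
$$x_{2t-1}^2+x_{2t}^2\ge f_{2t}^2/2\ge B^{16}/8\ge2\Lambda B^6,$$
and so $\Phi\ge A$.

In the remaining cases all $E_t$ vanish. Thus $y^t$ satisfies $\Gamma_t$, and $Z_t=Y_t^2$. For $s\le2T$ write $x_s=Uh_s+l_s$, where $l_s$ is the sum of the deposits so far. Then $h_0=0$ and
$$h_{2t-1}=h_{2t-2}+3^{i_t}(b_t-b'_t),\qquad h_{2t}=h_{2t-1}-2\sigma_tY_t.$$
The numbers $h_s$ and $l_s$ are integers of absolute value at most $B$.

**Case 2: $h_{2T}\ne0$.** Then $|x_{2T+1}|\ge U-B-B^3\ge2B^3$. The last block alone contributes at least $4\Lambda B^6$, and so $\Phi\ge A$.

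**Case 3: $h_{2T}=0$.** Let $e_t=h_{2t-1}-\sigma_tY_t$ be the error made by reading block $t$. For $s\le2T$ we have $|x_s^2-U^2h_s^2|\le3B^7$. By (5), the first $2T$ blocks contribute
$$2U^2\sum_tY_t^2+2U^2\sum_te_t^2,$$
up to an error of at most $6TB^7$. The last block contributes
$$\Lambda(l_{2T}-B^3)^2=\Lambda B^6-2U^2\sum_tY_t^2+\kappa\sum_tc_t\,y^t_{i_t}+\Lambda l_{2T}^2,$$
where $\Lambda l_{2T}^2\le B^9/A$. The terms with $Y_t^2$ cancel. After division by $\kappa$, the two errors add up to at most $3TA/B^3+1/(2B)\le1/4$. Therefore
$$\Bigl|\,\Phi-\sum_tc_t\,y^t_{i_t}-A\sum_te_t^2\,\Bigr|\le\frac14. \tag{6}$$

If some $e_t$ is non-zero, then (6) gives $\Phi\ge A-1/4$. Suppose that all $e_t$ vanish. Then $h_{2t}=\sigma_{t+1}Y_t$ for all $t$. With $y^0=0$, it follows that
$$\sum_i(y^t_i-y^{t-1}_i)\,3^i=\sigma_t(b_t-b'_t)\,3^{i_t}.$$
Ternary representations with digits $-1,0,1$ are unique. Hence $y^t$ agrees with $y^{t-1}$ outside position $i_t$, and $y^0,\dots,y^T$ is a run.

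Conversely, every run extends to an assignment in which all $E_t$, all $e_t$, and $h_{2T}$ vanish. By (6), the value $\Phi$ of such an assignment is within $1/4$ of the cost of the run, and this cost is at most $A-1$. All other assignments have $\Phi\ge A-1/4$.

So the minimum of $\Phi$ has the properties claimed in (i) and (ii). Lemma 6.2 expresses this minimum as $a\cdot\mathrm{Opt}(I')+b$ with $a=1/(2\kappa)$. All numbers involved are bounded by $B^{O(1)}$. They are given by explicit sums and products, so they can be computed in polynomial time and in space $O(\log B)$. ∎

### 6.4 Completing the proof of Theorem 3.4

Let GENE have a narrow scheme, and let $(I,k)$ be given. Apply Lemma 4.5 with $k_0=2+\lceil\log|I|\rceil$, and keep the first $j=\min\{J,k+2\}$ levels.

If $j=J$, then $\delta_j=1$ and $m_j=\theta$. Otherwise $\delta_j\le2^{-j}V_0/2\le2^{-k-2}\mathrm{Opt}(I)$. In both cases $\delta_j\le\mathrm{Opt}(I)$, and (1) gives
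$$|m_j-\theta|\le2^{-k-1}\,\mathrm{Opt}(I).$$

Multiply all costs by $2^k/\delta_j$. They remain integers, and their sum is less than $2^{2k+2}$. The width of the chain is $O(k+\log|I|)$. So Theorem 6.1 yields an instance $I'$ whose numbers are at most $(2^k|I|)^{O(1)}$. It also yields an increasing affine function $\tilde m$ of $\mathrm{Opt}(I')$ with
$$|\tilde m-m_j|\le2^{-k-2}\delta_j\le2^{-k-2}\,\mathrm{Opt}(I).$$
Hence $V_0\pm\tilde m$ is within $2^{-k}\mathrm{Opt}(I)$ of $\mathrm{Opt}(I)$. This is a rounding reduction, and the proof of Theorem 3.4 is complete. ∎

## 7 Consequences for two scheduling problems

### 7.1 Total weighted completion time on two identical machines

**The problem.** The problems $P2||C_{\max}$ and $P2||\sum w_jC_j$ appear side by side in [20], and their dynamic programs look very similar. The first is essentially the subset sum problem. Under unary encoding it can be solved in logarithmic space (Elberfeld, Jakoby & Tantau [6]). Under binary encoding it can be solved in pseudo-polynomial time and polynomial space (Lokshtanov & Nederlof [10]). After rounding the input, this gives an FPTAS whose space is polynomial in $|I|$ and $\log(1/\varepsilon)$. The second problem behaves differently.

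**Corollary 7.1** *Under unary encoding, the decision version of $P2||\sum w_jC_j$ is NL-complete with respect to logspace reductions.*

**Proof.** For membership, visit the jobs in Smith's order, guess their machines, and keep the two loads and the cost. For hardness, Lemma 4.4 turns an NL computation on an input of length $N$ into a chain of width $O(\log N)$, of polynomial length, and with all costs zero. Theorem 6.1 then works in logarithmic space and produces polynomially bounded numbers. The input is accepted if and only if $a\cdot\mathrm{Opt}(I')+b\le1/4$. ∎

**The space requirement.** Pilipczuk & Wrochna [15, Conjecture 1] conjecture that the longest common subsequence problem for $m$ strings of total length $N$ cannot be solved simultaneously in time $N^{f(m)}$ and space $f(m)N^{O(1)}$, for any computable function $f$.

**Corollary 7.2** *If this conjecture holds, then $P2||\sum w_jC_j$ has no pseudo-polynomial time algorithm that uses polynomial space. It also has no FPTAS whose space is polynomial in $|I|$ and $\log(1/\varepsilon)$.*

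**Proof.** A nondeterministic machine can verify a common subsequence of a given length in polynomial time, using $m$ pointers and a counter. By Lemma 4.4 and Theorem 6.1, the question reduces in polynomial time to a scheduling instance with numbers at most $N^{O(m)}$. An algorithm of the first kind would solve this instance in time $N^{O(m)}$ and space $N^{O(1)}$. An FPTAS of the second kind becomes an algorithm of the first kind when we choose $1/\varepsilon=1+(\sum_jw_j)(\sum_jp_j)$. ∎

### 7.2 Completion time variance on a single machine

**The problem.** In $1||\mathrm{CTV}$, we sequence $n\ge2$ jobs with positive integer processing times on one machine. To have integer values, we multiply the objective of [20, Section 9.2] by $n$. It then reads
$$n\sum_jC_j^2-\Bigl(\sum_jC_j\Bigr)^2=\sum_{i<j}(C_i-C_j)^2.$$
The exact dynamic program in [20] has five coordinates, all polynomially bounded in $n$ and in the processing times. Its objective function violates E.2.

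**The narrow scheme.** The objective increases with every gap between consecutive completion times. So there is an optimal schedule that has no idle time and starts with a longest job. Let $P$ be the total length of the other jobs. Then $\mathrm{Opt}(I)\ge P^2$.

Round the lengths of these other jobs up to multiples of $\mu=2^{-k-1}P/n^3$, and give the first job the largest of the rounded lengths. In a schedule that starts with this job, each difference $|C_i-C_j|\le P$ grows by at most $n\mu\le P$. So its square grows by at most $3Pn\mu$. The rounded optimum therefore lies between $\mathrm{Opt}(I)$ and $(1+2^{-k})\mathrm{Opt}(I)$.

In units of $\mu$, all numbers have $O(k+\log n)$ bits. The machine guesses a path through the five-dimensional program and follows it exactly. It accepts if the resulting value, in the original units, is at most $(1+2^{-k})V$. This is a narrow scheme, and Theorem 3.4 applies.

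**Corollary 7.3** *With the integer normalization above, $1||\mathrm{CTV}$ is ex-benevolent. It has an exact formulation whose transitions and objective are polynomials with non-negative coefficients.* ∎

## 8 Discussion of the characterization

Our results concern optimal values, and they rely on the freedom to prepare the input vectors in polynomial time. The programs of Section 5 simulate a machine, so their states do not describe partial schedules in any natural way. They show how far the class extends, but they do not give faster algorithms.

Theorems 3.4 and 3.5 describe two nested classes, and both are contained in the class of problems with an FPTAS. We have not proved that either inclusion is proper. For problems in $\mathcal{NP}$, this would imply $\mathcal P\ne\mathcal{NP}$. Two examples indicate what equality would mean.

First, let an instance be a Boolean circuit with $m$ inputs. Give cost $2^m$ to the satisfying assignments and cost $2^m+1$ to all others. This problem has a narrow scheme with tests. For $k\le m$ it suffices to compare $V$ with $2^m$, and for $k>m$ the machine can store a whole assignment. A scheme without tests would reduce circuit satisfiability in polynomial time to chains of width $O(m+\log|I|)$.

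Second, use the same costs for a formula in conjunctive normal form that is given with a tree decomposition of width $m$. This problem has an FPTAS. A narrow scheme would reduce satisfiability at treewidth $m$ to satisfiability at pathwidth $O(m+\log|I|)$. We know of neither reduction; see [1, 15] for a discussion of the second.

## 9 Conclusion

We have shown that ex-benevolence, with polynomial time preparation of the input, is equivalent to the existence of a narrow scheme with tests. When the functions can be evaluated in logarithmic space, quadratic transitions already have the full power of the framework, and $P2||\sum w_jC_j$ is a complete problem.

Two problems from [20] remain unclassified. The 0/1-knapsack problem needs an exact comparison of long numbers, and the known program for total tardiness has the shape of a tree. Does either of them have a narrow scheme?

## A Appendix: Proofs of the technical lemmas

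**Proof of Lemma 4.4.** Encode a configuration by the work tape, the state, the instruction chosen next, and the head positions in binary. This takes $O(s)$ bits. Let accepting configurations repeat themselves forever. After the $j$ positions for $u$, reserve two blocks of positions for configurations and one scratch position.

Consider the three statements that a block is an initial configuration for $u$, that one block is a successor of the other, and that a block is accepting. The input string is fixed. So each statement is a conjunction of $O(s)$ conditions, and each condition involves only the states, the instructions, the head positions, and a constant number of tape cells. Such a condition depends on $O(\log(N+s))$ bits. Its truth table gives polynomially many clauses, which can be listed in space $O(\log(N+s))$.

A block is guessed by steps with tautological clauses. A clause is enforced by a step that rewrites only the scratch position. The sequence first guesses one block and enforces that it is initial. Then, $N$ times, it guesses the other block, enforces the successor relation, and exchanges the roles of the blocks. Finally it enforces acceptance, and it resets both blocks and the scratch position by steps with clauses $\neg y_i$. The positions of $u$ are never rewritten.

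If the machine uses tests, we add one predicate step for each configuration. Its predicate holds unless the configuration calls a test that fails. ∎

**Proof of Lemma 6.3.** Let $\mathcal Q$ be the shortest initial segment of the primes whose product is at least $16^K$. By Chebyshev's estimates, every $q\in\mathcal Q$ is $O(K)$, and $|\mathcal Q|=O(K/\log K)$.

For each $q\in\mathcal Q$, introduce $0/1$ variables $u_{q,0},\dots,u_{q,q-1}$ and the three equations
$$\sum_\rho u_{q,\rho}=1,$$
$$\sum_i(3^i\bmod q)\,y_i=\sum_\rho\rho\,u_{q,\rho}+q\,n_q,$$
$$\sum_i(2^i\bmod q)\,z_i=\sum_\rho(\rho^2\bmod q)\,u_{q,\rho}+q\,n'_q.$$
Here each of $n_q$ and $n'_q$ abbreviates a sum of $4K$ further $0/1$ variables. For given $y$ and $z$, these equations are solvable exactly if $Z\equiv Y^2\pmod q$. Both $Z$ and $Y^2$ lie in $[0,16^K)$. By the Chinese remainder theorem, the equations for all $q$ are solvable exactly if $Z=Y^2$.

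The number $\gamma(y)$ of true literals in $\Gamma$ is an affine function of $y$ with values in $\{0,\dots,K\}$. Add the equation $\gamma(y)=1+n_0$, where $n_0$ is a sum of $K$ further $0/1$ variables. It is solvable exactly if $y$ satisfies $\Gamma$.

Write the resulting system as $E_1=\dots=E_m=0$, where $m=3|\mathcal Q|+1$. There is an integer $W=O(K^2)$ such that $|E_l|<W$ for every $l$ at every $0/1$ point. Put
$$E=\sum_{l=1}^mW^{l-1}E_l.$$
If $E=0$, then the first non-zero $E_l$ would be divisible by $W$, which is impossible. So $E$ vanishes exactly if all $E_l$ vanish. Finally, $W^m=2^{O(K)}$, so the coefficients have $O(K)$ bits. They can be computed one at a time in polynomial time and in space $O(K)$. ∎
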